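\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{Petz recovery along the modular orbit,\\ quantum discord, and the Holevo bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
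Seshadreesan, Berta, and Wilde conjectured that the relative entropy lost under a quantum channel is at least the negative logarithm of the fidelity achieved by the Petz recovery map. They proposed remainder terms of the same kind for the quantum discord and for the Holevo bound. The general conjecture is known to be false, and the known general bounds of this form use modified recovery maps. Here we show that, in finite dimensions, the conjectured inequality holds for the unmodified Petz map when the remainder term is averaged over the orbit $\sigma^{it}\rho\sigma^{-it}$ of the input state. In particular, the conjecture is true for every channel whenever the two input states commute. We deduce that the conjectured remainder term for the discord is correct as stated. Its constant is optimal, and its fidelity term cannot be replaced by a relative entropy. The conjectured remainder term for the Holevo bound is correct when evaluated at a suitable unitary rotation of the given measurement. Without the rotation it is false, even up to a constant factor: we use finite projective planes to construct ensembles for which it is exponentially larger than the gap in the Holevo bound. Finally, we show that the R\'enyi discord is monotone in the R\'enyi parameter on $(0,1)$, and that this monotonicity does not extend to order two.
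\end{abstract}

\section{Introduction}

Many basic inequalities of quantum information theory are instances of the monotonicity of relative entropy. This is the statement that the difference
\begin{equation}
\Delta(\rho,\sigma,\cN)\equiv D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma))
\end{equation}
is non-negative for every quantum channel $\cN$. Petz \cite{Pet86,Pet88} showed that it vanishes exactly when $\rho$ is recovered from $\cN(\rho)$ by the map
\begin{equation}
\cT(\cdot)\equiv\sigma^{1/2}\cN^{\dag}\!\left(\cN(\sigma)^{-1/2}(\cdot)\,\cN(\sigma)^{-1/2}\right)\sigma^{1/2}.\label{eq:petz}
\end{equation}
Seshadreesan, Berta, and Wilde \cite[Consequence 27]{SBW15} conjectured the quantitative version
\begin{equation}
\Delta(\rho,\sigma,\cN)\geq-\log F\big(\rho,\cT(\cN(\rho))\big),\label{eq:conj}
\end{equation}
where $F$ is the fidelity. They arrived at it from a conjectured monotonicity of certain R\'enyi quantities in the R\'enyi parameter (see also \cite{BSW15}). The same reasoning led them to two inequalities about measurements.

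The first concerns the quantum discord \cite{OZ01,HV01} of a bipartite state $\rho_{AB}$,
\begin{equation}
D(\overline{A};B)_{\rho}\equiv\min_{\phi}\left[I(A;B)_{\rho}-I(X;B)_{\phi}\right].
\end{equation}
Here $\phi=\{\ket{\phi_x}\}$ is a rank-one measurement of system $A$, so that $\sum_x\proj{\phi_x}=I_A$, and $I(X;B)_\phi$ is the mutual information between its outcome and system $B$. This measurement, followed by the Petz map for the marginal $\rho_A$, is the entanglement-breaking channel
\begin{equation}
\cE_A^{\phi}(\cdot)\equiv\sum_x\bra{\phi_x}(\cdot)\ket{\phi_x}\,
\frac{\rho_A^{1/2}\proj{\phi_x}\rho_A^{1/2}}{\bra{\phi_x}\rho_A\ket{\phi_x}}.\label{eq:EB}
\end{equation}
The inequality proposed in \cite[Consequence 23]{SBW15} is
\begin{equation}
D(\overline{A};B)_{\rho}\geq\inf_{\phi}\left[-\log F\big(\rho_{AB},\cE_A^{\phi}(\rho_{AB})\big)\right].\label{eq:conj-discord}
\end{equation}

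The second concerns the Holevo bound \cite{Hol73}. Let $\{p(x),\rho_B^x\}$ be an ensemble with average state $\rho_B$, and let $\phi$ be a rank-one measurement of system $B$ with outcome $Y$. Define $\cE_B^\phi$ as in \eqref{eq:EB}, with $\rho_B$ in place of $\rho_A$. The inequality proposed in \cite[Consequence 29]{SBW15}, for every such $\phi$, is
\begin{equation}
I(X;B)-I(X;Y)_\phi\geq R(\phi)\equiv-2\log\sum_xp(x)\sqrt{F\big(\rho_B^x,\cE_B^\phi(\rho_B^x)\big)}.\label{eq:conj-holevo}
\end{equation}

Following the work of Fawzi and Renner \cite{FR15}, inequalities of this shape were established with other recovery maps. Seshadreesan and Wilde \cite{SW15} proved the variant of \eqref{eq:conj-discord} in which the infimum runs over all entanglement-breaking channels (see also \cite{Pia16}). Wilde \cite{Wil15} proved variants of all three inequalities with a suitably chosen rotated Petz map
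\begin{equation}
\cT_t(\cdot)\equiv\sigma^{-it}\,\cT\!\left(\cN(\sigma)^{it}(\cdot)\,\cN(\sigma)^{-it}\right)\sigma^{it}.
\end{equation}
Junge, Renner, Sutter, Wilde, and Winter \cite{JRSWW18} sharpened this to
\begin{equation}
\Delta(\rho,\sigma,\cN)\geq-\int_{\mathbb{R}}\beta(t)\log F\big(\rho,\cT_t(\cN(\rho))\big)\,dt,
\qquad\beta(t)\equiv\frac{\pi}{2\cosh^2(\pi t)},\label{eq:JRSWW}
\end{equation}
and a version with the measured relative entropy was given in \cite{SBT17}.

Less is true of the Petz map itself. Inequality \eqref{eq:conj} follows from \eqref{eq:JRSWW} when the rotations have no effect, for example when $\rho$ commutes with $\sigma$ and $\cN(\rho)$ also commutes with $\cN(\sigma)$. It is also known for unital channels with $\sigma$ maximally mixed \cite{BDW16}, and in the setting of entanglement transmission \cite{Bur25}. Other estimates for the Petz map have constants that depend on dimensions or spectra \cite{CV20,GW21,Yan26}. In general \eqref{eq:conj} is false, as Bhattacharya \cite{Bha23} showed with a qubit example. That example does not decide \eqref{eq:conj-discord} or \eqref{eq:conj-holevo}, because in both of them the reference state $\sigma$ is tied to a marginal of $\rho$, and in the first the measurement is optimized.

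In this work we prove \eqref{eq:conj-discord} and disprove \eqref{eq:conj-holevo}. The positive result comes from a recoverability inequality for arbitrary channels in which the Petz map is left unchanged and the input state is rotated.

\section{Overview of results}

Our aim is to determine how much of \eqref{eq:conj}, \eqref{eq:conj-discord}, and \eqref{eq:conj-holevo} can be made unconditional. All systems are finite-dimensional. The results are the following.

\begin{itemize}
\item With $\rho_t\equiv\sigma^{it}\rho\sigma^{-it}$ and the same density $\beta$ as in \eqref{eq:JRSWW}, we show that
\begin{equation}
\Delta(\rho,\sigma,\cN)\geq-\int_{\mathbb{R}}\beta(t)\log F\big(\rho_t,\cT(\cN(\rho_t))\big)\,dt
\end{equation}
whenever $\supp(\rho)\subseteq\supp(\sigma)$ (Theorem~\ref{thm:main}). No rotation of the output system appears. Hence \eqref{eq:conj} holds as soon as $\rho$ and $\sigma$ commute, whether or not their images do (Corollary~\ref{cor:commuting}).

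\item We prove \eqref{eq:conj-discord} for all bipartite states (Theorem~\ref{thm:discord}). The reason is that a rotation of the input can be absorbed into the measurement. The inequality is an equality for maximally entangled states, and it becomes false if $-\log F$ is replaced by the relative entropy (Proposition~\ref{prop:relent}).

\item The monotonicity of the R\'enyi discord $D^\alpha$ in $\alpha$ is listed as conditional in \cite[Table 2]{SBW15}. We prove it on $(0,1)$, where $D^\alpha$ is also a lower bound on the discord. On the other hand, $D^2$ vanishes on some states with positive discord (Proposition~\ref{prop:renyi}).

\item Inequality \eqref{eq:conj-holevo} becomes true if its right-hand side is evaluated at a suitable rotation of $\phi$ (Corollary~\ref{cor:holevo}). As stated it is false. For every prime power $q$ we give an example in which the left-hand side is at most $\log q+O(1)$ and the right-hand side is at least $\sqrt{q}\log2$ (Theorem~\ref{thm:counter}).
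\end{itemize}

\section{Preliminaries}

\textbf{Operators, entropies, and measurements.} Logarithms are natural, and $\Vert\cdot\Vert_p$ is the Schatten $p$-norm. Logarithms and complex powers of a positive semi-definite operator $P$ are taken on its support. Thus $P^0$ is the support projection, and $z\mapsto P^z$ is entire and bounded on vertical strips. We omit identity operators on tensor factors. We write $H$ for the von Neumann entropy, and $D(\rho\Vert\sigma)\equiv\Tr\{\rho(\log\rho-\log\sigma)\}$ when $\supp(\rho)\subseteq\supp(\sigma)$, with $D(\rho\Vert\sigma)\equiv+\infty$ otherwise. The Petz map \eqref{eq:petz} is completely positive, and it preserves the trace of operators supported on $\supp(\cN(\sigma))$.

The fidelity of positive semi-definite operators is $F(P,Q)\equiv\Vert\sqrt{P}\sqrt{Q}\Vert_1^2$. For operators $X$ and $Y$ on $\cH_S\otimes\cH_E$, we have
\begin{equation}
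\left|\Tr\{X^\dag Y\}\right|^2\leq F(XX^\dag,YY^\dag)\leq F\big(\Tr_E\{XX^\dag\},\Tr_E\{YY^\dag\}\big).\label{eq:uhlmann}
\end{equation}
The first inequality holds because the middle term equals $\Vert X^\dag Y\Vert_1^2$. The second is the monotonicity of the fidelity under partial trace.

Measurements have finitely many outcomes. Outcomes of probability zero are left out of sums such as \eqref{eq:EB}. The optimum over all measurements in the definition of the discord is attained by a rank-one measurement, and the discord vanishes only on states that are classical on the measured system \cite{MBCPV12}.

\bigskip

\textbf{Complex interpolation.} We need two standard results. In both, the function is assumed to be bounded and continuous on the closed strip and holomorphic in its interior. The first is Hirschman's inequality \cite{Hir52}. Its vector-valued form follows from the scalar form by applying a norming functional.

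\begin{lemma}\label{lem:hirschman}
Let $f$ map the strip $0\leq\operatorname{Re}z\leq a$ into a finite-dimensional normed space. For $0<x<a$ and $s\in\mathbb{R}$,
\begin{equation}
\log\Vert f(x+is)\Vert\leq\int_{\mathbb{R}}\Big[P^a_{a-x}(t-s)\log\Vert f(it)\Vert+P^a_x(t-s)\log\Vert f(a+it)\Vert\Big]dt,
\end{equation}
where
\begin{equation}
P^a_x(t)\equiv\frac{\sin(\pi x/a)}{2a\left[\cosh(\pi t/a)+\cos(\pi x/a)\right]}.
\end{equation}
\end{lemma}

The second is the three-lines theorem for Schatten norms (see \cite{Bei13} and \cite[Theorem 1]{Wil15}). It is used only in Section~\ref{sec:renyi}.

\begin{lemma}\label{lem:three}
Let $f$ be a matrix-valued function on the strip $0\leq\operatorname{Re}z\leq1$. Let $p_0,p_1\in[1,\infty]$, $\theta\in(0,1)$, and $1/p=(1-\theta)/p_0+\theta/p_1$. Then
\begin{equation}
\Vert f(\theta)\Vert_p\leq\Big[\sup_t\Vert f(it)\Vert_{p_0}\Big]^{1-\theta}\Big[\sup_t\Vert f(1+it)\Vert_{p_1}\Big]^{\theta}.
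\end{equation}
\end{lemma}

Besides $\beta$, we use the probability densities
\begin{equation}
\beta_1(t)\equiv\frac{\pi}{\cosh^2(2\pi t)},\qquad\beta_2(t)\equiv\frac{2}{\cosh(2\pi t)}.
\end{equation}
The characteristic functions of $\beta_1$, $\beta_2$, and $\beta$ are, respectively,
\begin{equation}
\frac{u/4}{\sinh(u/4)},\qquad\frac{1}{\cosh(u/4)},\qquad\frac{u/2}{\sinh(u/2)}.
\end{equation}
The third is the product of the first two, so that
\begin{equation}
\beta_1*\beta_2=\beta.\label{eq:convolution}
\end{equation}

\section{Remainder term for monotonicity of relative entropy}

In this section we prove the general inequality. We then record some cases in which it reduces to \eqref{eq:conj}.

\subsection{Recovery along the modular orbit}

\begin{theorem}\label{thm:main}
Let $\rho$ be a state and $\sigma$ a positive semi-definite operator on $\cH_S$, with $\supp(\rho)\subseteq\supp(\sigma)$. Let $\cN$ be a channel from $S$ to $S'$, let $\cT$ be the Petz map \eqref{eq:petz}, and set
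\begin{equation}
\rho_t\equiv\sigma^{it}\rho\sigma^{-it},\qquad F_t\equiv F\big(\rho_t,\cT(\cN(\rho_t))\big).
\end{equation}
Then
\begin{equation}
D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma))\geq-\int_{\mathbb{R}}\beta(t)\log F_t\,dt.\label{eq:main}
\end{equation}
In particular, $\Delta(\rho,\sigma,\cN)\geq-\log F_t$ for some $t\in\mathbb{R}$.
\end{theorem}

The proof uses Hirschman's inequality twice. One application extracts the relative entropy difference as a derivative at the edge of a strip, which is the method of \cite{Wil15,JRSWW18}. We apply it to a different function and stop at $\operatorname{Re}z=1/4$, halfway to the line on which a recovery map would appear. On the halfway line the squared norm of our function is itself the restriction of a holomorphic function, from which the imaginary powers of $\cN(\sigma)$ have cancelled. The other application bounds this second function by fidelities. This step is in the spirit of the Cauchy--Schwarz argument of Barnum and Knill \cite{BK02}, and it was suggested by Pisier's interpolation between row and column norms \cite{Pis96}. Neither result is needed below.

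Choose Kraus operators $K_j$ for $\cN$ and a system $E$ with orthonormal basis $\{\ket{j}\}$, and define
\begin{equation}
K\equiv\sum_jK_j\otimes\bra{j}_E:\cH_S\otimes\cH_E\rightarrow\cH_{S'}.
\end{equation}
Note that $E$ is on the input side, unlike in an isometric extension. We have
\begin{equation}
\cN(X)=KXK^\dag,\qquad\cN^\dag(Y)=\Tr_E\{K^\dag YK\},\qquad\Tr_E\{K^\dag K\}=I_S.\label{eq:K}
\end{equation}
Let
\begin{equation}
C\equiv K\rho^{1/2},\qquad\Omega\equiv C^\dag C,\qquad L\equiv K^\dag\cN(\sigma)^{-1/2}K.
\end{equation}
The operators $\Omega$ and $L$ act on $SE$ and are positive semi-definite. From \eqref{eq:K} we obtain
\begin{equation}
CC^\dag=\cN(\rho),\qquad\Tr_E\{\Omega\}=\rho,\qquad\cT(\cN(X))=\sigma^{1/2}\Tr_E\{LXL\}\sigma^{1/2}.\label{eq:identities}
\end{equation}
The function to be interpolated is
\begin{equation}
G(z)\equiv\cN(\sigma)^{-z}\,K\,\sigma^{z}\rho^{1/2-z}\,\Omega^{z}.
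\end{equation}
Since $\rho_t$ is supported on $\supp(\sigma)$, the operator $\cT(\cN(\rho_t))$ is a state, and so $0\leq F_t\leq1$.

\begin{lemma}\label{lem:fidelity}
For every $s\in\mathbb{R}$,
\begin{equation}
4\log\Vert G(1/4+is)\Vert_2\leq\int_{\mathbb{R}}\beta_2(t-s)\log F_t\,dt\leq0.
\end{equation}
\end{lemma}

\begin{proof}
Consider the entire function
\begin{equation}
h(z)\equiv\Tr\left\{\Omega^{1/2}\,\rho^{z}\sigma^{1/2-z}L\,\sigma^{z}\rho^{1/2-z}\right\},
\end{equation}
which is bounded on the strip $0\leq\operatorname{Re}z\leq1/2$. If $\operatorname{Re}z=1/4$, then $\bar z=1/2-z$, and therefore
\begin{equation}
\Vert G(z)\Vert_2^2=\Tr\left\{\Omega^{z+\bar z}\rho^{1/2-\bar z}\sigma^{\bar z}K^\dag\cN(\sigma)^{-z-\bar z}K\sigma^z\rho^{1/2-z}\right\}=h(z).\label{eq:middle}
\end{equation}

We now bound $h$ on the two edges of the strip. Let
\begin{equation}
Y_t\equiv\rho^{it}\sigma^{1/2-it}L\,\sigma^{it}\rho^{1/2-it}.
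\end{equation}
Then $h(it)=\Tr\{\Omega^{1/2}Y_t\}$ and $h(1/2+it)=\Tr\{\Omega^{1/2}Y_t^\dag\}$, so these two numbers are complex conjugates. By \eqref{eq:identities},
\begin{equation}
\Tr_E\{Y_tY_t^\dag\}=\rho^{it}\sigma^{-it}\,\cT(\cN(\rho_t))\,\sigma^{it}\rho^{-it}.
\end{equation}
It follows that
\begin{align}
|h(it)|^2&\leq F\big(\rho,\rho^{it}\sigma^{-it}\cT(\cN(\rho_t))\sigma^{it}\rho^{-it}\big)\\
&=F\big(\rho,\sigma^{-it}\cT(\cN(\rho_t))\sigma^{it}\big)\\
&=F_t.
\end{align}
The inequality is \eqref{eq:uhlmann}, together with $\Tr_E\{\Omega\}=\rho$. The first equality holds because $F(\rho,\tau)$ depends only on the spectrum of $\rho^{1/2}\tau\rho^{1/2}$, which is unchanged when $\tau$ is conjugated by $\rho^{it}$. The second is the unitary invariance of the fidelity on $\supp(\sigma)$.

Apply Lemma~\ref{lem:hirschman} to $h$ with $a=1/2$ and $x=1/4$. Since $P^{1/2}_{1/4}=\beta_2/2$, we find that
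\begin{equation}
\log h(1/4+is)\leq\int_{\mathbb{R}}\beta_2(t-s)\log|h(it)|\,dt\leq\frac12\int_{\mathbb{R}}\beta_2(t-s)\log F_t\,dt.
\end{equation}
The claim now follows from \eqref{eq:middle}.
\end{proof}

\begin{lemma}\label{lem:entropy}
The relative entropy difference satisfies
\begin{equation}
\Delta(\rho,\sigma,\cN)\geq-4\int_{\mathbb{R}}\beta_1(s)\log\Vert G(1/4+is)\Vert_2\,ds.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta\equiv\Delta(\rho,\sigma,\cN)$. The operators $\cN(\sigma)^{-it}$ and $\Omega^{it}$ are contractions, so
\begin{equation}
\Vert G(it)\Vert_2^2\leq\Vert K\sigma^{it}\rho^{1/2-it}\Vert_2^2=\Tr\{\cN(\rho_t)\}=1.\label{eq:left}
\end{equation}
The support condition gives $\sigma^0\rho^{1/2}=\rho^{1/2}$ and $\cN(\sigma)^0C=C$, and we also have $C\Omega^0=C$. Hence $G(0)=C$. Using these relations again to absorb the support projections, we obtain
\begin{align}
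\Tr\{C^\dag G'(0)\}&=-\Tr\{CC^\dag\log\cN(\sigma)\}+\Tr\{C^\dag K(\log\sigma-\log\rho)\rho^{1/2}\}+\Tr\{\Omega\log\Omega\}\\
&=-\Tr\{\cN(\rho)\log\cN(\sigma)\}-D(\rho\Vert\sigma)+\Tr\{\cN(\rho)\log\cN(\rho)\}\\
&=-\Delta.
\end{align}
The first equality is the product rule. The second uses $\Tr_E\{K^\dag K\}=I_S$ and the fact that $\Omega=C^\dag C$ and $\cN(\rho)=CC^\dag$ have the same non-zero eigenvalues. Since $\Vert C\Vert_2=1$, the Cauchy--Schwarz inequality gives, for real $x\rightarrow0$,
\begin{equation}
\Vert G(x)\Vert_2\geq\operatorname{Re}\Tr\{C^\dag G(x)\}=1-x\Delta+O(x^2).\label{eq:derivative}
\end{equation}
Now apply Lemma~\ref{lem:hirschman} to $G$ with $a=1/4$. Combining it with \eqref{eq:left} and \eqref{eq:derivative}, we get for small $x>0$
\begin{equation}
\Delta+O(x)\geq-\frac1x\log\Vert G(x)\Vert_2\geq\int_{\mathbb{R}}\frac{P^{1/4}_x(s)}{x}\Big[-\log\Vert G(1/4+is)\Vert_2\Big]ds.
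\end{equation}
The bracket is non-negative by Lemma~\ref{lem:fidelity}, and $P^{1/4}_x(s)/x\rightarrow4\beta_1(s)$ as $x\searrow0$. Fatou's lemma gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:fidelity} and~\ref{lem:entropy} give
\begin{equation}
\Delta(\rho,\sigma,\cN)\geq\int_{\mathbb{R}}\int_{\mathbb{R}}\beta_1(s)\beta_2(t-s)\left[-\log F_t\right]dt\,ds.
\end{equation}
The integrand is non-negative, so we may integrate over $s$ first, and \eqref{eq:convolution} yields \eqref{eq:main}. The last statement follows because $\beta$ is a probability density.
\end{proof}

\subsection{Cases in which no rotation is needed}

The average in \eqref{eq:main} can be dropped whenever $F_t$ is constant. Let $U_t\equiv\sigma^{it}+I-\sigma^0$ be the unitary extension of $\sigma^{it}$.

\begin{corollary}\label{cor:commuting}
In the setting of Theorem~\ref{thm:main}, inequality \eqref{eq:conj} holds if $\rho\sigma=\sigma\rho$. It also holds if $\cT\circ\cN$ commutes with conjugation by $U_t$ for every $t$.
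\end{corollary}

\begin{proof}
In the first case $\rho_t=\rho$. In the second, $F_t=F_0$ by unitary invariance of the fidelity.
\end{proof}

For example, \eqref{eq:conj} holds for every state and every channel, unital or not, when $\sigma$ is maximally mixed. We also obtain the remainder term for joint convexity proposed in \cite[Consequence 28]{SBW15} under a commutation hypothesis on each pair separately. States with different labels need not commute.

\begin{corollary}
Let $p$ be a probability distribution, and let $\rho_x$ and $\sigma_x$ be positive definite states with $\rho_x\sigma_x=\sigma_x\rho_x$ for each $x$. Let $\overline\rho$ and $\overline\sigma$ be their averages with respect to $p$. Then
\begin{equation}
\sum_xp(x)D(\rho_x\Vert\sigma_x)-D(\overline\rho\Vert\overline\sigma)\geq-2\log\sum_xp(x)\sqrt{F\left(\rho_x,\sigma_x^{1/2}\,\overline\sigma^{-1/2}\,\overline\rho\,\overline\sigma^{-1/2}\sigma_x^{1/2}\right)}.
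\end{equation}
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:commuting} to the commuting states $\sum_xp(x)\proj{x}\otimes\rho_x$ and $\sum_xp(x)\proj{x}\otimes\sigma_x$, with $\cN$ the trace over the label. The square root of the fidelity is additive over orthogonal blocks, which gives the stated form.
\end{proof}

\section{Quantum discord}

We now apply Theorem~\ref{thm:main} to measurements. Throughout this section, $U_t\equiv\rho_A^{it}+I-\rho_A^0$. For a rank-one measurement $\phi$ of system $A$, define the rotated measurement
\begin{equation}
\phi(t)\equiv\{U_t^\dag\ket{\phi_x}\}.\label{eq:rotated}
\end{equation}
It has the same outcome probabilities $q_x\equiv\bra{\phi_x}\rho_A\ket{\phi_x}$ as $\phi$, and it is an orthonormal basis if $\phi$ is.

\subsection{Remainder term for non-negativity of quantum discord}

\begin{theorem}\label{thm:discord}
For every state $\rho_{AB}$ and every rank-one measurement $\phi$ of system $A$,
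\begin{equation}
I(A;B)_\rho-I(X;B)_\phi\geq-\int_{\mathbb{R}}\beta(t)\log F\big(\rho_{AB},\cE_A^{\phi(t)}(\rho_{AB})\big)\,dt.\label{eq:discord-int}
\end{equation}
Consequently, there is a rank-one measurement $\phi'$ such that
\begin{equation}
D(\overline{A};B)_\rho\geq-\log F\big(\rho_{AB},\cE_A^{\phi'}(\rho_{AB})\big),
\end{equation}
and \eqref{eq:conj-discord} holds.
\end{theorem}

\begin{proof}
In Theorem~\ref{thm:main}, take $\rho=\rho_{AB}$, $\sigma=\rho_A\otimes I_B$, and
\begin{equation}
\cN(\cdot)=\sum_x\proj{x}_X\otimes\bra{\phi_x}_A(\cdot)\ket{\phi_x}_A.
\end{equation}
Then
\begin{equation}
\Delta(\rho,\sigma,\cN)=H(A)-H(AB)-H(X)+H(XB)=I(A;B)_\rho-I(X;B)_\phi.
\end{equation}
Since $\cN(\sigma)=\sum_xq_x\proj{x}\otimes I_B$, substitution into \eqref{eq:petz} gives $\cT\circ\cN=\cE_A^\phi$. The unitary $U_t$ commutes with $\rho_A$, so \eqref{eq:EB} shows that
\begin{equation}
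U_t^\dag\,\cE_A^\phi\big(U_t(\cdot)U_t^\dag\big)\,U_t=\cE_A^{\phi(t)}(\cdot).
\end{equation}
Hence $F_t=F(\rho_{AB},\cE_A^{\phi(t)}(\rho_{AB}))$, and \eqref{eq:discord-int} follows. For the second statement, take $\phi$ optimal for the discord and set $\phi'=\phi(t)$, with $t$ as in the last statement of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The right-hand side of \eqref{eq:conj-discord} cannot be multiplied by a constant larger than one. A maximally entangled state of Schmidt rank $d$ has discord $\log d$, and its fidelity with any separable state is at most $1/d$. Thus \eqref{eq:conj-discord} is an equality for this state.
\end{remark}

\subsection{Failure of the bound for the relative entropy}

Since $D(\rho\Vert\tau)\geq-\log F(\rho,\tau)$, one might hope to strengthen \eqref{eq:conj-discord} to a bound by the relative entropy. The corresponding strengthenings of strong subadditivity are known to fail \cite{LW18,FF18}. Two qubits suffice to rule this one out, even with the optimization over measurements. Let $c>s>0$ satisfy $c^2+s^2=1$ and $s/c=1/20$, and define
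\begin{equation}
\rho_{AB}\equiv\frac12\proj{\psi_+}_A\otimes\proj{0}_B+\frac12\proj{\psi_-}_A\otimes\proj{1}_B,\qquad\ket{\psi_\pm}\equiv c\ket{0}\pm s\ket{1}.\label{eq:two-states}
\end{equation}

\begin{proposition}\label{prop:relent}
The state \eqref{eq:two-states} satisfies $D(\overline{A};B)_\rho<\inf_\phi D\big(\rho_{AB}\Vert\cE_A^\phi(\rho_{AB})\big)$.
\end{proposition}

\begin{proof}
Let $\mathsf{X}$ and $\mathsf{Z}$ be the Pauli operators, and write $\psi_\pm\equiv\proj{\psi_\pm}$. Then $\rho_A=\operatorname{diag}(c^2,s^2)$, $\psi_\pm=\rho_A\pm cs\mathsf{X}$, and $I(A;B)_\rho=H(\rho_A)$. A measurement of $\mathsf{X}$ returns the sign of the state with probability $1/2+cs$. By Pinsker's inequality,
\begin{equation}
D(\overline{A};B)_\rho\leq H(\rho_A)-2c^2s^2.\label{eq:qubit-upper}
\end{equation}

Now take any rank-one measurement, with vectors $\ket{\phi_x}=u_x\ket0+v_x\ket1$. Then
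\begin{equation}
\cE_A^\phi(\psi_\pm)=\rho_A\pm\rho_A^{1/2}M\rho_A^{1/2},\qquad M\equiv\sum_x\frac{2cs\operatorname{Re}(\bar u_xv_x)}{c^2|u_x|^2+s^2|v_x|^2}\proj{\phi_x}.
\end{equation}
The number $\lambda\equiv\operatorname{Re}\bra0M\ket1$ satisfies $|\lambda|\leq(2s/c)\sum_x|v_x|^2=1/10$. With $\kappa\equiv\log(c^2/s^2)/(c^2-s^2)$, we have
\begin{align}
D\big(\rho_{AB}\Vert\cE_A^\phi(\rho_{AB})\big)&=\frac12D\big(\psi_+\Vert\cE_A^\phi(\psi_+)\big)+\frac12D\big(\psi_+\Vert\mathsf{Z}\,\cE_A^\phi(\psi_-)\mathsf{Z}\big)\\
&\geq D(\psi_+\Vert\rho_A+\lambda cs\mathsf{X})\\
&\geq H(\rho_A)-2c^2s^2\kappa\lambda.
\end{align}
The equality uses $\psi_+=\mathsf{Z}\psi_-\mathsf{Z}$. The first inequality follows from convexity in the second argument, after averaging the two operators and their complex conjugates. The second bounds a convex function of $\lambda$ by its tangent at zero. Since $\kappa=(401/399)\log400<7$, the last line is at least $H(\rho_A)-1.4\,c^2s^2$ for every $\phi$. Comparison with \eqref{eq:qubit-upper} completes the proof.
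\end{proof}

\subsection{Monotonicity of the R\'enyi discord}\label{sec:renyi}

Rotating the measurement also gives information about the R\'enyi discord $D^\alpha$ of \cite[Definition 16]{SBW15}. For $\alpha\in(0,1)\cup(1,2]$ this quantity is non-negative, and rank-one measurements suffice to compute it \cite[Propositions 17 and 20]{SBW15}. Inserting the isometry $\sum_x\ket{x}_E\ket{x}_X\bra{\phi_x}_A$ into its definition gives
\begin{align}
D^\alpha(\overline{A};B)_\rho&=\inf_\phi\frac{\alpha}{\alpha-1}\log\sum_x\Tr\left\{\left(q_x^{\alpha-1}\bra{\phi_x}\rho_A^{(1-\alpha)/2}\rho_{AB}^\alpha\rho_A^{(1-\alpha)/2}\ket{\phi_x}\right)^{1/\alpha}\right\}\\
&=\inf_\phi\frac{2}{\alpha-1}\log\Vert J_\phi(\alpha)\Vert_{2/\alpha},\label{eq:renyi}
\end{align}
where
\begin{equation}
J_\phi(z)\equiv\bigoplus_xq_x^{(z-1)/2}\rho_{AB}^{z/2}\rho_A^{(1-z)/2}\big(\ket{\phi_x}\otimes I_B\big).
\end{equation}
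Dupuis and Wilde \cite{DW16} obtained monotone R\'enyi quantities by adding an optimization over unitary ``swivels.'' For $\alpha<1$, the optimization over measurements in \eqref{eq:renyi} already contains the swivel that their argument needs.

\begin{proposition}\label{prop:renyi}
For every state $\rho_{AB}$ and $0<\alpha\leq\alpha'<1$,
\begin{equation}
D^\alpha(\overline{A};B)_\rho\leq D^{\alpha'}(\overline{A};B)_\rho\leq D(\overline{A};B)_\rho.
\end{equation}
For the state \eqref{eq:two-states}, however, $D^2(\overline{A};B)_\rho=0<D(\overline{A};B)_\rho$.
\end{proposition}

\begin{proof}
For $\alpha\in(0,1]$, let $g(\alpha)\equiv\sup_\phi\log\Vert J_\phi(\alpha)\Vert_{2/\alpha}$. The operators $J_\phi(\alpha+it)$ and $J_{\phi(t/2)}(\alpha)$ have the same singular values, so
\begin{equation}
\sup_t\log\Vert J_\phi(\alpha+it)\Vert_{2/\alpha}\leq g(\alpha).
\end{equation}
Lemma~\ref{lem:three}, applied to the strip between any two values of $\alpha$, therefore shows that $g$ is convex. The operator $\tau\equiv J_\phi(1)^\dag J_\phi(1)$ is the state of $XB$ after the measurement, so $g(1)=0$. For $\alpha<1$ we have $D^\alpha(\overline{A};B)_\rho=2g(\alpha)/(\alpha-1)$, which is non-decreasing by conv;exity.

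The operator $J_\phi(1)\tau^{(1-\alpha)/2}$ has Schatten $2/(2-\alpha)$-norm equal to one. H\"older's inequality and a Taylor expansion at $\alpha=1$ give
\begin{align}
\Vert J_\phi(\alpha)\Vert_{2/\alpha}&\geq\operatorname{Re}\Tr\{\tau^{(1-\alpha)/2}J_\phi(1)^\dag J_\phi(\alpha)\}\\
&=1+\frac{\alpha-1}{2}\left[H(XB)-H(X)-H(AB)+H(A)\right]+O\big((\alpha-1)^2\big).
\end{align}
Taking $\phi$ optimal for the discord, we find that $\lim_{\alpha\nearrow1}D^\alpha(\overline{A};B)_\rho\leq D(\overline{A};B)_\rho$. This proves the first statement.

For the state \eqref{eq:two-states}, the vectors $\ket{\phi_\pm}\equiv(2\rho_A)^{-1/2}\ket{\psi_\pm}$ form an orthonormal basis. They satisfy $q_\pm=1/2$ and $\bra{\psi_{x'}}\rho_A^{-1/2}\ket{\phi_x}=\sqrt2\,\delta_{x,x'}$. Each of the two blocks of $J_\phi(2)$ thus has rank one and trace norm $1/2$, and so $D^2(\overline{A};B)_\rho=0$. The discord is positive because $\psi_+$ and $\psi_-$ do not commute.
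\end{proof}

\section{The Holevo bound}

We first state the form of \eqref{eq:conj-holevo} that follows from Theorem~\ref{thm:discord}. We then show that the rotation in it cannot be omitted. Table~\ref{tab:status} summarizes our results for the conjectured inequalities.

\subsection{Remainder term with a rotated measurement}

In this section $\phi(t)$ is defined by \eqref{eq:rotated}, with the average state $\rho_B$ in place of $\rho_A$.

\begin{corollary}\label{cor:holevo}
For every finite ensemble $\{p(x),\rho_B^x\}$ and every rank-one measurement $\phi$,
\begin{equation}
I(X;B)-I(X;Y)_\phi\geq\int_{\mathbb{R}}\beta(t)R(\phi(t))\,dt.
\end{equation}
In particular, the Holevo information exceeds the accessible information by at least $\inf_\phi R(\phi)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:discord} to $\sum_xp(x)\proj{x}_X\otimes\rho_B^x$, with $B$ as the measured system, and split the square root of the fidelity over the blocks labeled by $x$.
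\end{proof}

\subsection{A counterexample for a fixed measurement}

\begin{theorem}\label{thm:counter}
There is an absolute constant $C_0$ with the following property. For every prime power $q$, there are an ensemble of equiprobable pure states $\rho_B^x$ and a measurement $\phi$ in an orthonormal basis such that
\begin{equation}
I(X;B)-I(X;Y)_\phi\leq\log q+C_0,
\end{equation}
while
\begin{equation}
F\big(\rho_B^x,\cE_B^\phi(\rho_B^x)\big)\leq2^{-\sqrt q}\quad\text{for every }x.
\end{equation}
Thus $R(\phi)\geq\sqrt q\log2$, and \eqref{eq:conj-holevo} fails even if its right-hand side is multiplied by an arbitrarily small positive constant.
\end{theorem}

Each state is concentrated on the $q+1$ points of a line in a projective plane, which keeps the loss of information close to $\log q$. It also has a widely spread component of weight $O(q^{-1/2})$. That component is tuned so that, for each of the $q+1$ likely outcomes, the Petz map prepares a state exactly orthogonal to the input.

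\medskip

\begin{proof}
\emph{The ensemble.} Let $k\equiv q+1$ and $n\equiv q^2+q+1$. Let $N$ be the $n\times n$ point--line incidence matrix of the projective plane over the field with $q$ elements. Let $\Pi$ be the projection with all entries equal to $1/n$, and let $\Pi^\perp\equiv I-\Pi$. The incidence axioms give
\begin{equation}
N\Pi=\Pi N=k\Pi,\qquad NN^\dag=N^\dag N=q\Pi^\perp+k^2\Pi.\label{eq:plane}
\end{equation}

Let $\ell\equiv\lceil\sqrt q\rceil$ and $m\equiv3\cdot2^\ell$. Let $\ket{w_1},\ldots,\ket{w_m}$ be the vectors of the three mutually unbiased bases of $\ell$ qubits obtained as tensor powers of the three Pauli eigenbases. Write their Gram matrix as $I+W$. Then
\begin{equation}
W_{ii}=0,\qquad|W_{ij}|\leq2^{-\ell/2}.\label{eq:W}
\end{equation}
Since $\sum_i\proj{w_i}=3I$, the matrix $Q\equiv(I+W)/3$ is a projection. Equivalently, $W^2=W+2I$. Let
\begin{equation}
b\equiv2k+\sqrt{\frac{9k^2+3q^{5/2}}{2}},\qquad\text{so that}\qquad k^2+8kb-2b^2=-3q^{5/2}.\label{eq:b}
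\end{equation}
Define
\begin{equation}
T\equiv kI-bW=(k+b)(I-Q)-(2b-k)Q.
\end{equation}
On $\cH_B\equiv\mathbb{C}^m\otimes\mathbb{C}^n$, which has dimension $d\equiv mn$, define
\begin{equation}
V\equiv I\otimes N-b\,W\otimes\Pi=I\otimes N\Pi^\perp+T\otimes\Pi.
\end{equation}
We view $V$ as an $m\times m$ array of $n\times n$ blocks. By \eqref{eq:W}, each diagonal block equals $N$. By \eqref{eq:plane},
\begin{equation}
VV^\dag=V^\dag V=q\,I\otimes\Pi^\perp+T^2\otimes\Pi.\label{eq:VV}
\end{equation}
All diagonal entries of this matrix are equal to
\begin{equation}
Z\equiv q\left(1-\frac1n\right)+\frac{k^2+2b^2}{n}=k+\frac{2b^2}{n}.
\end{equation}

Let $x$ and $y$ range over the standard basis of $\cH_B$. The ensemble consists of the $d$ equiprobable unit vectors $\ket{\psi_x}\equiv V\ket{x}/\sqrt Z$, and $\phi$ is the standard basis. Thus
\begin{equation}
\rho_B=\frac{VV^\dag}{dZ},\qquad p(y|x)=\frac{|V_{yx}|^2}{Z},\qquad\bra{y}\rho_B\ket{y}=\frac1d.
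\end{equation}

\emph{The gap in the Holevo bound.} We have $I(X;B)\leq\log d=H(Y)$, so the gap is at most $H(Y|X)$. Given $x$, the $k$ outcomes that correspond to incidences in a diagonal block have total probability $1-\eta$, where
\begin{equation}
\eta=\frac{2b^2}{nZ}\leq\frac{34k^2+6q^{5/2}}{nk}\leq\frac{40}{\sqrt q}.
\end{equation}
The first inequality uses $Z\geq k$ and $b^2\leq17k^2+3q^{5/2}$. The second uses $n\geq qk$. Hence
\begin{equation}
H(Y|X)\leq\log2+\log k+\eta\log d\leq\log(2k)+\frac{40}{\sqrt q}\big(\log(3n)+\ell\log2\big)\leq\log q+C_0
\end{equation}
for an absolute constant $C_0$.

\emph{The fidelity.} On outcome $y$, the channel $\cE_B^\phi$ prepares the unit vector $(VV^\dag)^{1/2}\ket{y}/\sqrt Z$. Therefore
\begin{equation}
F\big(\rho_B^x,\cE_B^\phi(\rho_B^x)\big)=\sum_yp(y|x)\frac{|V'_{yx}|^2}{Z^2},\label{eq:Fx}
\end{equation}
where, by \eqref{eq:VV},
\begin{equation}
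V'\equiv(VV^\dag)^{1/2}V=\sqrt q\,I\otimes N\Pi^\perp+|T|T\otimes\Pi.
\end{equation}
Since $2b>k$, we have
\begin{align}
|T|T&=(k+b)^2(I-Q)-(2b-k)^2Q\\
&=\frac{k^2+8kb-2b^2}{3}\,I-\frac{5b^2-2kb+2k^2}{3}\,W\\
&=-q^{5/2}I-\gamma W,
\end{align}
where $\gamma\equiv(5b^2-2kb+2k^2)/3$. The second equality uses $Q=(I+W)/3$, and the third uses \eqref{eq:b}. Because $b\geq k$, we have $0\leq\gamma\leq2b^2\leq nZ$. Substituting, and using $k+q^2=n$, we arrive at
\begin{equation}
V'=\sqrt q\,I\otimes(N-n\Pi)-\gamma\,W\otimes\Pi.
\end{equation}

The matrix $N-n\Pi$ vanishes at every position where $N$ is non-zero. So in a diagonal block either $p(y|x)=0$ or $V'_{yx}=0$, and these blocks contribute nothing to \eqref{eq:Fx}. In an off-diagonal block, \eqref{eq:W} gives
\begin{equation}
\frac{|V'_{yx}|}{Z}\leq\frac{\gamma}{nZ}\,2^{-\ell/2}\leq2^{-\ell/2}.
\end{equation}
Thus \eqref{eq:Fx} is at most $2^{-\ell}\leq2^{-\sqrt q}$ for every $x$.
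\end{proof}

\begin{remark}
Inequality \eqref{eq:conj-holevo} is the case of \eqref{eq:conj} with $\rho=\rho_{XB}$, $\sigma=\rho_X\otimes\rho_B$, and $\cN$ the measurement of system $B$. In this case $\cN(\rho)$ and $\cN(\sigma)$ commute. So commuting outputs do not give \eqref{eq:conj} even up to a constant factor, whereas commuting inputs give it exactly, by Corollary~\ref{cor:commuting}.
\end{remark}

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
Statement from \cite{SBW15} & Proved here & Limitation\\
\hline\hline
Relative entropy, \eqref{eq:conj} & on average along the orbit; & false in general \cite{Bha23}\\
& for commuting $\rho$ and $\sigma$ & \\
\hline
Discord, \eqref{eq:conj-discord} & for all states & constant is optimal;\\
& & false for the relative entropy\\
\hline
Holevo bound, \eqref{eq:conj-holevo} & with a rotated measurement & false without the rotation,\\
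& & even up to a constant factor\\
\hline
$D^\alpha$ monotone in $\alpha$ & for $\alpha\in(0,1)$ & $D^2<D$ is possible\\
\hline
\end{tabular}
\caption{Status of the conjectured statements for finite-dimensional systems. In the last row, $D$ is the discord and $D^\alpha$ is the R\'enyi discord.}
\label{tab:status}
\end{table}

\section{Discussion}

We have shown that the unmodified Petz map satisfies the conjectured recoverability inequality on average along the modular orbit of the input. This proves the remainder term for the quantum discord proposed in \cite{SBW15}, and it proves \eqref{eq:conj} for commuting inputs. For the Holevo bound with a fixed measurement, the proposed remainder term can be exponentially larger than the gap that it was meant to bound.

The proof of Theorem~\ref{thm:discord} uses only that the class of measurements is closed under a preceding unitary. The same argument applies to any class of channels on $A$ with this property, such as the channels with a prescribed output dimension. If some channel in the class lowers $I(A;B)$ by $\delta$, then some channel in the class is reversed on $\rho_{AB}$, by its own Petz map for $\rho_A$, with fidelity at least $e^{-\delta}$.

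Several questions remain open. The measurement in Theorem~\ref{thm:counter} was not chosen to be optimal, and we do not know whether \eqref{eq:conj-holevo} holds for measurements that attain the accessible information. Our examples have $R(\phi)$ of order at least $e^{\delta/2}$, where $\delta$ is the gap in the Holevo bound, and we have not determined whether this growth is the largest possible. Finally, Theorem~\ref{thm:discord} and Proposition~\ref{prop:relent} concern the sandwiched R\'enyi relative entropies of orders $1/2$ and $1$. It would be interesting to find the intermediate orders for which \eqref{eq:conj-discord} remains true.

\begin{thebibliography}{JRSWW18}

\bibitem[BDW16]{BDW16} F.~Buscemi, S.~Das, and M.~M. Wilde. Approximate reversibility in the context of entropy gain, information gain, and complete positivity. \emph{Phys. Rev. A} 93, 062314, 2016.

\bibitem[Bei13]{Bei13} S.~Beigi. Sandwiched R\'enyi divergence satisfies data processing inequality. \emph{J. Math. Phys.} 54, 122202, 2013.

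\bibitem[Bha23]{Bha23} S.~Bhattacharya. Approximate recoverability and the quantum data processing inequality. arXiv:2309.02074, 2023.

\bibitem[BK02]{BK02} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.} 43, 2097, 2002.

\bibitem[BSW15]{BSW15} M.~Berta, K.~P. Seshadreesan, and M.~M. Wilde. R\'enyi generalizations of the conditional quantum mutual information. \emph{J. Math. Phys.} 56, 022205, 2015.

\bibitem[Bur25]{Bur25} L.~Burri. Entanglement fidelity of Petz decoder for one-shot entanglement transmission. arXiv:2502.17411, 2025.

\bibitem[CV20]{CV20} E.~A. Carlen and A.~Vershynina. Recovery map stability for the data processing inequality. \emph{J. Phys. A} 53, 035204, 2020.

\bibitem[DW16]{DW16} F.~Dupuis and M.~M. Wilde. Swiveled R\'enyi entropies. \emph{Quantum Inf. Process.} 15, 1309, 2016.

\bibitem[FF18]{FF18} H.~Fawzi and O.~Fawzi. Efficient optimization of the quantum relative entropy. \emph{J. Phys. A} 51, 154003, 2018.

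\bibitem[FR15]{FR15} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \emph{Commun. Math. Phys.} 340, 575, 2015.

\bibitem[GW21]{GW21} L.~Gao and M.~M. Wilde. Recoverability for optimized quantum $f$-divergences. \emph{J. Phys. A} 54, 385302, 2021.

\bibitem[Hir52]{Hir52} I.~I. Hirschman. A convexity theorem for certain groups of transformations. \emph{J. Analyse Math.} 2, 209, 1952.

\bibitem[Hol73]{Hol73} A.~S. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. \emph{Probl. Inf. Transm.} 9, 177, 1973.

\bibitem[HV01]{HV01} L.~Henderson and V.~Vedral. Classical, quantum and total correlations. \emph{J. Phys. A} 34, 6899, 2001.

\bibitem[JRSWW18]{JRSWW18} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. \emph{Ann. Henri Poincar\'e} 19, 2955, 2018.

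\bibitem[LW18]{LW18} K.~Li and A.~Winter. Squashed entanglement, $k$-extendibility, quantum Markov chains, and recovery maps. \emph{Found. Phys.} 48, 910, 2018.

\bibitem[MBCPV12]{MBCPV12} K.~Modi, A.~Brodutch, H.~Cable, T.~Paterek, and V.~Vedral. The classical-quantum boundary for correlations: discord and related measures. \emph{Rev. Mod. Phys.} 84, 1655, 2012.

\bibitem[OZ01]{OZ01} H.~Ollivier and W.~H. Zurek. Quantum discord: a measure of the quantumness of correlations. \emph{Phys. Rev. Lett.} 88, 017901, 2001.

\bibitem[Pet86]{Pet86} D.~Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. \emph{Commun. Math. Phys.} 105, 123, 1986.

\bibitem[Pet88]{Pet88} D.~Petz. Sufficiency of channels over von Neumann algebras. \emph{Quart. J. Math.} 39, 97, 1988.

\bibitem[Pia16]{Pia16} M.~Piani. Hierarchy of efficiently computable and faithful lower bounds to quantum discord. \emph{Phys. Rev. Lett.} 117, 080401, 2016. arXiv:1501.06855.

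\bibitem[Pis96]{Pis96} G.~Pisier. The operator Hilbert space $OH$, complex interpolation and tensor norms. \emph{Mem. Amer. Math. Soc.} 122, no.~585, 1996.

\bibitem[SBT17]{SBT17} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace inequalities. \emph{Commun. Math. Phys.} 352, 37, 2017.

\bibitem[SBW15]{SBW15} K.~P. Seshadreesan, M.~Berta, and M.~M. Wilde. R\'enyi squashed entanglement, discord, and relative entropy differences. \emph{J. Phys. A} 48, 395303, 2015. arXiv:1410.1443.

\bibitem[SW15]{SW15} K.~P. Seshadreesan and M.~M. Wilde. Fidelity of recovery, geometric squashed entanglement, and measurement recoverability. \emph{Phys. Rev. A} 92, 042321, 2015. arXiv:1410.1441.

\bibitem[Wil15]{Wil15} M.~M. Wilde. Recoverability in quantum information theory. \emph{Proc. R. Soc. A} 471, 20150338, 2015. arXiv:1505.04661.

\bibitem[Yan26]{Yan26} T.-H. Yang. Quantum data processing equality. arXiv:2609.33815, 2026.

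\end{thebibliography}

\end{document}
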